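\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Hs}{\mathcal{H}^s}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Best Guess Problem for Empirical Measures and Flatness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when a probability measure on $\R^d$ is asymptotically the best deterministic guess for its own empirical measure under the quadratic matching cost. For an Ahlfors regular measure of dimension $s>4$, we prove that this happens if and only if its blow-ups at a random point become flat. In particular, if $s$ is not an integer, then at every sample size some other measure beats the true one by a fixed factor.
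\end{abstract}

\maketitle

\section{Introduction}
Let $m$ be a probability measure on a metric space, and let $m_N=\frac1N\sum_{i=1}^N\delta_{X_i}$ be the empirical measure of $N$ independent points with law $m$. Suppose that we know $m$ and must commit to a measure $\nu$ before the points are drawn. We then pay the cost of transporting $\nu$ to $m_N$. Feng \cite[Section 6.1]{Fen} calls a minimizer of the expected payment a \emph{best guess}. He proves that $m$ is a best guess for the Wasserstein-1 distance when it is the Haar measure of a compact group with an invariant metric. His main example is the Boolean cube $\{-1,1\}^n$, whose Hamming distance is the quadratic cost $|x-y|^2/4$.

We keep the quadratic cost and drop the symmetry. For $m$ on $\R^d$, the costs of the truth and of the best guess are
\begin{align*}
T_N=\E[\W_2^2(m_N,m)],\qquad G_N=\inf_\nu \E[\W_2^2(m_N,\nu)],
\end{align*}
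where $\nu$ ranges over all probability measures on $\R^d$. Unless $m$ is a point mass, contracting it slightly gives $G_N<T_N$. The question is therefore asymptotic: for which $m$ does $G_N/T_N$ tend to $1$?

Much is known about $T_N$. The planar matching problem was treated in \cite{AKT,AST,BL}. Limiting constants in higher dimension were obtained in \cite{BB,DSS}, and \cite{HW} compares different boundary conditions. Rates for measures of fractional dimension are given in \cite{WB}. The papers \cite{DSS,Boe} compare $m_N$ with the best $N$-point approximation of $m$, so they optimize the other argument of the distance.

Less is known about $G_N$. A best guess is a Fr\'echet mean of the random measure $m_N$ in the sense of \cite{ZP}. The fact that the true law need not minimize an expected Wasserstein loss has been observed in forecasting \cite{TGG} and in machine learning \cite{Bel}. We know of no earlier result deciding when the resulting gain remains a fixed fraction of the cost. The answer is geometric.

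We call $m$ \emph{$s$-regular} with constant $A\geq1$ if its support $K$ has diameter at most $A$ and
\begin{align*}
A^{-1}\rho^s\leq m(B(x,\rho))\leq A\rho^s\qquad(x\in K,\ 0<\rho\leq1).
\end{align*}
The blow-up of a measure $\omega$ at the point $x$ and scale $r$ is $\omega_{x,r}(E)=r^{-s}\omega(x+rE)$. A measure is \emph{flat} if it equals $\theta\Hs|_V$ for a constant $\theta>0$ and an $s$-dimensional linear subspace $V$, where $\Hs|_V$ is Lebesgue measure on $V$. Let $\mathcal F$ be the set of flat measures. Fix a metric bounded by $1$ for vague convergence, and put
\begin{align*}
\alpha(r)=\int\dist(m_{y,r},\mathcal F)\,dm(y).
\end{align*}
This is an averaged variant of the coefficients in \cite{Tol}. If $s$ is not an integer, then $\mathcal F$ is empty and we set $\alpha\equiv1$. Our main result is the following.

\begin{theorem}\label{main}
Let $m$ be $s$-regular on $\R^d$ with $s>4$. Then
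\begin{align}
\lim_{N\to\infty}\frac{G_N}{T_N}=1&\iff\lim_{r\to0}\alpha(r)=0,\label{lim}\\
\limsup_{N\to\infty}\frac{G_N}{T_N}<1&\iff\liminf_{r\to0}\alpha(r)>0.\label{limsup}
\end{align}
When $s$ is not an integer, there is $\delta=\delta(s,d,A)>0$ such that
\begin{align}\label{frac}
G_N\leq(1-\delta)T_N\qquad\text{for every }N\geq1.
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
Let $m$ be as in Theorem \ref{main}. If $m$ is $s$-rectifiable, then $G_N/T_N\to1$. If $K$ is self-similar, then $G_N/T_N\to1$ when $K$ lies in an $s$-dimensional plane, and $\limsup G_N/T_N<1$ otherwise.
\end{corollary}

For example, \eqref{frac} applies to the product of seven middle-third Cantor measures. Statement \eqref{lim} is an asymptotic converse to Feng's theorem: a regular measure is asymptotically its own best guess only if it looks, at small scales, like the Haar measure of a subspace. The theorem parallels results of Marstrand, Preiss, and Mattila--Preiss \cite{Mar,Pre,MP}, in which integer dimension and flat tangents are forced by the existence of densities or principal values. The hypothesis $s>4$ guarantees that the cost is decided at the scale $N^{-1/s}$. For $s<4$, a single gap in $K$ already costs order $N^{-1/2}\gg N^{-2/s}$.

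The main idea is to average the optimal plan over the sample and use it as the transition kernel of a random walk on $K$. If $m$ is nearly a best guess, this walk is nearly a martingale. The central limit theorem then spreads it over a whole subspace, which $K$ has to accommodate.

We also prove a complement for the Wasserstein-1 distance. Define $T_N^{(1)}$ and $G_N^{(1)}$ with $\W_1$ in place of $\W_2^2$, and let $e_k=\inf_{x_1,\dots,x_k}\W_1(m,\frac1k\sum_i\delta_{x_i})$.

\begin{theorem}\label{wone}
For every probability measure $m$ on a compact metric space,
\begin{align*}
T_N^{(1)}-G_N^{(1)}\leq\frac{15}{N}\sum_{j\geq0,\ 2^j\leq N}2^je_{2^j}.
\end{align*}
\end{theorem}

Section 2 collects the basic estimates. Section 3 shows that flatness is sufficient. Section 4 proves \eqref{limsup} and \eqref{frac}, and Section 5 proves \eqref{lim}. Theorem \ref{wone} is proved in Section 6, and Section 7 states what remains open.

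\section{Preliminary}
In Sections 2--5 we assume $s>4$ and write $r=N^{-1/s}$. Constants $c,C>0$ depend only on $s,d,A$. To work in \emph{sample units} means to dilate space by $1/r$ and put $M=Nm$. Costs are then divided by $r^2$, and the blow-up of scale $r$ at $y$ becomes $M(y+\cdot)$.

\subsection{Wasserstein distance}
We use duality, joint convexity of $\W_2^2$, and monotonicity of optimal plans \cite{Vil}. Coupling two samples point by point gives
\begin{align}\label{stab}
|T_N(m)^{1/2}-T_N(m')^{1/2}|\leq2\W_2(m,m').
\end{align}
The same bound holds for $G_N$, also if the distance defining $G_N$ is truncated.

\begin{lemma}\label{coarse}
In sample units, let $1\leq L\leq1/r$. Let $\mathcal P$ be a partition of $K$ into at most $CNL^{-s}$ pieces of diameter at most $CL$, and set $\hat m=\sum_{P\in\mathcal P}m_N(P)\,m(\cdot\,|\,P)$. Then $\E[\W_2^2(\hat m,m)]\leq CL^{2-s/2}$.
\end{lemma}
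\begin{proof}
Mark a point in each piece and put $\mathcal P_0=\mathcal P$. For $i\geq1$, form $\mathcal P_i$ by merging the pieces whose marks share a cube of a nested grid of side $2^iL$. As soon as $2^iL>1/r$, take $\mathcal P_i=\{K\}$ and stop. Define $\hat m_i$ from $\mathcal P_i$ as above. The total variation norm satisfies
\begin{align*}
\E\|\hat m_i-m\|\leq(|\mathcal P_i|/N)^{1/2}\leq C(2^iL)^{-s/2}.
\end{align*}
The measures $\hat m_i$ and $\hat m_{i+1}$ give the same mass to each piece of $\mathcal P_{i+1}$. Hence $\E[\W_2^2(\hat m_i,\hat m_{i+1})]\leq C(2^iL)^{2-s/2}$, and we sum the square roots.
\end{proof}

Take $L=1$ for an upper bound on $T_N$. For a lower bound, note that $N$ balls of radius $cr$ cover at most half of the mass. In the original units,
\begin{align}\label{order}
cr^2\leq T_N\leq Cr^2.
\end{align}

\subsection{Blow-ups}
The measures $m_{y,\rho}$ with $y\in K$ and $\rho\leq1$ lie in a vaguely compact set depending only on $s,d,A$. Any limit with $\rho\to0$ has $0$ in its support and satisfies the two regularity bounds at all radii. On this compact set, the functions
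\begin{align*}
\vartheta(\omega)=\int e^{-\pi|z|^2}d\omega(z),\qquad
\Theta(\omega)=2\pi\,\vartheta(\omega)^{-1-2/s}\int zz^{\mathsf T}e^{-\pi|z|^2}d\omega(z)
\end{align*}
are continuous, and $c\leq\vartheta\leq C$. For $\omega=\theta\Hs|_V$ they equal $\theta$ and $\theta^{-2/s}P_V$, where $P_V$ is the orthogonal projection.

We say that $\omega$ has \emph{tangent $V$ at $z$} if $\omega_{z,\lambda}\to\theta\Hs|_V$ as $\lambda\to0$ for some $\theta>0$. If $\omega$ is a limit as above and $\dim V=s$, then $\omega|_V$ has a bounded density with respect to $\Hs|_V$. The Lebesgue--Besicovitch differentiation theorem \cite[Chapter 2]{Mat} then gives
\begin{align}\label{tan}
\omega\text{ has tangent $V$ at $\omega$-almost every point of }V.
\end{align}

\subsection{The averaged plan}
In sample units, write a measurably chosen optimal plan between $m_N$ and $m$ as $\frac1N\sum_i\delta_{X_i}\otimes\sigma_i$. The \emph{cells} $\sigma_i$ are probability measures with $\sum_i\sigma_i=M$. Draw the sample, and then draw $(X,Y)$ from this plan. Both $X$ and $Y$ have law $m$, and $Y$ is independent of the sample. Since $\sigma_i\leq M$, the law of $(X,Y)$ is at most $M\otimes m$. Thus
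\begin{align}\label{dom}
\mathbb P(X\in\cdot\mid Y)\leq M.
\end{align}
Return to the original units and let $b(Y)=\E[X-Y\mid Y]$ and $\|b\|^2=\E|b(Y)|^2$. Use the law of $Y+b(Y)$ as a guess, as in Lloyd's centroid step \cite{Llo}. Its cost is at most $\E|X-Y-b(Y)|^2$, so
\begin{align}\label{gain}
\|b\|^2\leq T_N-G_N.
\end{align}
For $y_0\in K$, the identity $\E|X-y_0|^2=\E|Y-y_0|^2$ gives $\E\langle b(Y),Y-y_0\rangle=-T_N/2$. Therefore
\begin{align}\label{shrink}
T_N-G_N\geq T_N^2/(4A^2).
\end{align}

\section{For flat blow-ups}
In this section $s$ is an integer. Let $u$ be the uniform measure on $[0,1]^s$, let $u_k$ be its empirical measure, and put $h=k^{-1/s}$. Write $c_k$ and $t_k$ for $\E[\W_2^2(u_k,u)]$ in the Euclidean and torus metrics respectively. By \cite[Theorem 2]{DSS}, $c_k/h^2$ converges to a constant $\kappa\in(0,\infty)$.

For either metric $\mathsf d$, take optimal potentials $f$ on the sample and $g(y)=\min_i(\mathsf d(X_i,y)^2-f(X_i))$, with $\int g\,du=0$. The optimal plan sends $y$ to $y+\xi(y)$, where $\xi=-\frac12\nabla g$. The potentials are unique, and $\int f\,du_k=W:=\W_2^2(u_k,u)$.

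We need two auxiliary lemmas, for which we claim no novelty. The first uses the linearization behind \cite{AST,BL}; see \cite{GMS} for rates for empirical potentials. The second is a comparison of the kind studied in \cite{HW}.

\begin{lemma}\label{small}
For both metrics, $\E[\int f^2du_k+\int g^2du]=o(h^2)$.
\end{lemma}
\begin{proof}
Chebyshev's inequality on a fixed fine grid gives $\mathbb P(W>\eta)\leq C_\eta/k$. Since $\E[W]\leq Ch^2$ and $W$ is bounded,
\begin{align}\label{psi}
\E[\psi(W)W]=o(h^2)\quad\text{for every bounded $\psi$ with }\psi(0+)=0.
\end{align}
Let $e$ be a normalized nonconstant eigenfunction, $-\Delta e=\lambda e$, with Neumann or periodic boundary conditions. Taylor's formula gives
\begin{align*}
\int e\,du_k=\int\langle\nabla e,\xi\rangle\,du+O_e(W)=-\frac\lambda2\int ge\,du+O_e(W).
\end{align*}
Hence $\E(\int ge\,du)^2\leq C_e(1/k+\E[W^2])=o(h^2)$. As $\int|\nabla g|^2du=4W$, the eigenvalues above $\Lambda$ contribute at most $4W/\Lambda$ to $\int g^2du$. This proves the claim for $g$.

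The function $g$ has mean zero and a bounded Lipschitz constant. By the Poincar\'e inequality, $\|g\|_\infty\leq\psi(W)$ for some $\psi$ as in \eqref{psi}. If $y$ is sent to $x$, then $f(x)=|\xi(y)|^2-g(y)$ and $f(x)\leq-g(x)$. Thus $|\xi|^2\leq2\|g\|_\infty$, and $\int f^2du_k\leq4\psi(W)W+2\int g^2du$.
\end{proof}

Small potentials can be cut off cheaply. We use the inequality
\begin{align}\label{cut}
af+a'g\leq w(f+g)+(a-w)|f|+(a'-w)|g|\qquad(0\leq w\leq a,a').
\end{align}

\begin{lemma}\label{torus}
We have $t_k/h^2\to\kappa$.
\end{lemma}
\begin{proof}
Clearly $t_k\leq c_k$. Let $f,g$ be the Euclidean potentials, let $\mathsf d$ be the torus metric, and put $\chi=\min(1,\dist(\cdot,\partial[0,1]^s)/\epsilon)$. Then
\begin{align*}
\chi f(x)+\chi g(y)\leq\mathsf d(x,y)^2+\epsilon^{-1}\mathsf d(x,y)(|f(x)|+|g(y)|).
\end{align*}
If $\mathsf d(x,y)=|x-y|$, this is \eqref{cut} with $w=\min(\chi(x),\chi(y))$. Otherwise both points are within $\mathsf d(x,y)$ of the boundary, and we take $w=0$. Integrating against the optimal torus plan and using Lemma \ref{small}, we obtain
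\begin{align*}
\E\Big[\int\chi f\,du_k+\int\chi g\,du\Big]\leq t_k+o(h^2).
\end{align*}
For $\bar\chi=1-\chi$, inequality \eqref{cut} gives
\begin{align*}
\bar\chi f(x)+\bar\chi g(y)\leq\bar\chi(y)|x-y|^2+\epsilon^{-1}|x-y|(|f(x)|+|g(y)|).
\end{align*}
Lemma \ref{coarse} provides a plan with $|x-y|\leq CLh+\zeta$ and $\E[\zeta^2]\leq CL^{2-s/2}h^2$. Integrate against this plan and add the two estimates:
\begin{align*}
c_k\leq t_k+C(\epsilon L^2+L^{2-s/2})h^2+o(h^2).
\end{align*}
Let $k\to\infty$, then $\epsilon\to0$, and then $L\to\infty$.
\end{proof}

We now reach the main lemma of this section.

\begin{lemma}\label{flat}
Let $N\to\infty$ along a sequence, and let $m$ vary with $N$ while $s,d,A$ stay fixed. Suppose $\alpha(r)\to0$, and put $I=\int\vartheta(m_{y,r})^{-2/s}dm(y)$. Then
\begin{align*}
T_N=(\kappa I+o(1))r^2,\qquad G_N=(\kappa I+o(1))r^2,
\end{align*}
and the variables $|X-Y|^2/r^2$ are uniformly integrable.
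\end{lemma}
\begin{proof}
We work in sample units and fix a large $L$. Terms $o(1)$ vanish as $N\to\infty$ with $L$ fixed. Terms $o_L(1)$ vanish as $L\to\infty$, uniformly in large $N$.

\emph{Tiling.} A box is a rigid image $S$ of $[0,L)^s\times(-L,L)^{d-s}$. Its face is the image of $[0,L)^s\times\{0\}$, and $u_S$ is the uniform probability measure on the face. We claim that there are disjoint boxes $S_i$, with masses $n_i=M(S_i)\asymp L^s$, such that
\begin{align}\label{tile}
\sum_in_i=(1-o(1))N,\qquad\max_i\W_2(m(\cdot\,|\,S_i),u_{S_i})=o(1),\qquad\frac{L^2}N\sum_in_i^{1-2/s}=I+o(1).
\end{align}
Fix $R>4dL^2$. Choose a grid of side $R$ such that the points within $\sqrt R$ of its walls have $m$-mass at most $2d/\sqrt R$; a random shift achieves this on average. Outside a set of mass $o(1)$, every $y\in K$ is \emph{good}, meaning that $M(y+\cdot)$ is within $o(1)$ of a flat measure $\theta\Hs|_V$. In each grid cube containing a good point, fix one such point $y$. Tile the slab around $y+V$ by boxes, and keep those inside the cube.

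By lower regularity, the part of $K$ in this cube is within $o(1)$ of $y+V$. So the retained boxes miss mass at most $2d/\sqrt R+o(1)$. On each retained box, $M$ approaches $\theta$ times Lebesgue measure on the face, and $\vartheta(M(x+\cdot))=\theta+o(1)$ for $x\in K$ in the box. Both statements are uniform by compactness. Letting $R\to\infty$ slowly proves \eqref{tile}.

The number $k_i$ of samples in $S_i$ is binomial with mean $n_i$. By Lemma \ref{torus},
\begin{align}\label{sum}
\frac{L^2}N\sum_i\E[k_ic_{k_i}]\quad\text{and}\quad\frac{L^2}N\sum_i\E[k_it_{k_i}]\quad\text{both equal}\quad\kappa I+o_L(1)+o(1).
\end{align}

\emph{Upper bound.} Partition $K$ into the sets $K\cap S_i$ and the pieces into which a grid of side $L$ cuts the remainder. Transport $m_N$ to the corresponding $\hat m$ within each piece. The remainder costs $o(1)$. By \eqref{stab}, \eqref{tile} and \eqref{sum}, the boxes cost at most $\kappa I+o_L(1)+o(1)$. Lemma \ref{coarse} and the triangle inequality give
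\begin{align}\label{up}
T_N\leq\kappa I+o_L(1)+o(1).
\end{align}

\emph{Lower bound.} Put $D=2\sqrt dL$ and $\ell(x,y)=\min(|x-y|,D)$. Let $G_N^D\leq G_N$ be the optimal guessing cost for $\ell^2$. Replacing $m(\cdot\,|\,S_i)$ by $u_{S_i}$ in every box changes $G_N^D$ by $o(1)$, so we make this replacement.

View the face of $S_i$ as a torus of side $L$, and let $f_i,g_i$ be the torus potentials of its $k_i$ samples (zero if $k_i=0$). Extend $g_i$ to $S_i$ by orthogonal projection. Then $f_i(x)+g_i(y)\leq|x-y|^2$ for all samples $x\in S_i$ and all $y\in S_i$. Let $f,g$ equal $f_i,g_i$ on $S_i$ and vanish elsewhere. Set $\chi_i=\min(1,\dist(\cdot,S_i^c)/(\epsilon L))$ and $\chi=\sum_i\chi_i$, with $0<\epsilon<1/2$. Apply \eqref{cut} with $w=\sum_i\min(\chi_i(x),\chi_i(y))$. For every sample $x$ and every $y\in\R^d$,
\begin{align}\label{dual}
\chi f(x)+\chi g(y)\leq\ell^2+\frac{\ell}{\epsilon L}(|f(x)|+|g(y)|)\leq(1+\epsilon)\ell^2+\frac{f(x)^2+g(y)^2}{2\epsilon^3L^2}.
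\end{align}

We now use the symmetry that underlies Feng's theorem. Translation invariance on each torus shows that the law of $g_i(y)$ does not depend on $y\in S_i$. Hence $\E[g(y)]=0$ for every $y$, and Lemma \ref{small} gives, after scaling,
\begin{align*}
\sup_y\E[g(y)^2]+\E\int f^2dm_N=o_L(1)L^2.
\end{align*}
The same invariance gives
\begin{align*}
\E\int\chi f\,dm_N=\frac{L^2}{N}\sum_i\E[k_it_{k_i}]\int\chi_i\,du_{S_i},\qquad\int\chi_i\,du_{S_i}\geq(1-2\epsilon)^s.
\end{align*}
Integrate \eqref{dual} against any coupling of $m_N$ with a deterministic $\nu$, and take expectations. The term $\int\chi g\,d\nu$ has mean zero, so \eqref{sum} yields
\begin{align}\label{low}
(1+\epsilon)G_N^D\geq(1-2\epsilon)^s\kappa I-\epsilon^{-3}o_L(1)-o(1).
\end{align}
Let $N\to\infty$, then $L\to\infty$, and then $\epsilon\to0$ in \eqref{up} and \eqref{low}. This proves both formulas. It also proves uniform integrability, since $\E(|X-Y|^2-D^2)^+\leq T_N-G_N^D$.
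\end{proof}

\section{From a best guess to a tangent plane}
We now show that a small gain forces each displacement to lie in a tangent plane. We follow the environment seen from the walker, as is done for balanced random walks in random environments \cite{Law}.

\begin{lemma}\label{walk}
Suppose $G_N/T_N\to1$ along a sequence $N\to\infty$, where $m$ may vary with $s,d,A$ fixed. Let $(\omega,\xi)$ be a subsequential limit in law of $(m_{Y,r},(X-Y)/r)$. Then $s$ is an integer. Almost surely there is an $s$-dimensional subspace $V$ such that $\xi\in V$ and $\omega$ has tangent $V$ at both $0$ and $\xi$.
\end{lemma}
\begin{proof}
Work in sample units. Since $X$ and $Y$ have the same law, there is a stationary Markov chain $(Y_n)_{n\in\mathbb Z}$ with $(Y_0,Y_1)$ distributed as $(Y,X)$. By \eqref{order}, the sequences $(M(Y_n+\cdot),Y_n-Y_{n-1})_{n\in\mathbb Z}$ are tight. Pass to a stationary limit $(\omega_n,\xi_n)_{n\in\mathbb Z}$, so that $(\omega_0,\xi_1)$ has the law of $(\omega,\xi)$.

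Put $S_n=\xi_1+\dots+\xi_n$ and $\mathcal E_n=\sigma(\omega_i,\xi_i:i\leq n)$. We have $\omega_n=\omega_0(S_n+\cdot)$, and hence $S_n\in\supp\omega_0$. Moreover,
\begin{align}\label{three}
\E|\xi_1|^2\leq C,\qquad\mathbb P(\xi_1\in\cdot\mid\mathcal E_0)\leq\omega_0,\qquad\E[\xi_1\mid\mathcal E_0]=0.
\end{align}
The first statement follows from Fatou's lemma. For the other two, test \eqref{dom} and \eqref{gain} against bounded continuous functions of finitely many past variables and pass to the limit. The second moment bound justifies this for the conditional mean.

Let $\Gamma_n=\E[\xi_{n+1}\xi_{n+1}^{\mathsf T}\mid\mathcal E_n]$. By the ergodic theorem, the forward and backward averages of $\Gamma_n$ converge almost surely to $\Sigma$, the conditional expectation of $\Gamma_0$ given the invariant $\sigma$-field. Thus $\Sigma$ and its range $V$ are both shift-invariant and $\mathcal E_0$-measurable. It follows that
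\begin{align*}
\E|P_{V^\perp}\xi_1|^2=\E\tr(P_{V^\perp}\Gamma_0)=\E\tr(P_{V^\perp}\Sigma)=0.
\end{align*}
So $\xi_1\in V$, and \eqref{three} gives $\omega_0(V)\geq1$. By upper regularity, $\omega_0$ gives no mass to subspaces of dimension less than $s$. Therefore $\dim V\geq s$.

For the reverse inequality, condition on $\mathcal E_0$, which fixes $\omega_0$ and $\Sigma$. Under almost every conditional law, $S_n$ is a square-integrable martingale whose averaged conditional covariances converge to $\Sigma$. The ergodic theorem, applied to $\E[|\xi_{i+1}|^2\mathbb I(|\xi_{i+1}|>a)\mid\mathcal E_i]$ for integers $a$, gives the conditional Lindeberg condition. These are the hypotheses of the martingale central limit theorem \cite[Corollary 3.1]{HH}, so $S_n/\sqrt n$ converges in law to $N(0,\Sigma)$.

The limit charges every neighborhood of every $v\in V$. Hence $\dist(v,n^{-1/2}\supp\omega_0)\to0$ for all $v\in V$. Choose $c\epsilon^{-\dim V}$ points in the unit ball of $V$ that are $\epsilon$-separated. For large $n$, the balls of radius $\epsilon/3$ around them each have mass at least $c\epsilon^s$ under $(\omega_0)_{0,\sqrt n}$. Their total mass is at most $C$. Letting $\epsilon\to0$ gives $\dim V\leq s$.

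Thus $\dim V=s$. Conditionally on $\mathcal E_0$, the law of $\xi_1$ is at most $\omega_0|_V$. By \eqref{tan}, $\omega_0$ has tangent $V$ at $\xi_1$; that is, $\omega_1$ has tangent $V$ at $0$. By stationarity and the invariance of $V$, the same holds for $\omega_0$.
\end{proof}

\begin{proof}[proof of \eqref{limsup} and \eqref{frac}]
Multiplying scales by factors that tend to $1$ does not change limits of blow-ups. So any sequence of scales tending to zero may be taken of the form $N^{-1/s}$. If $\liminf\alpha=0$, Lemma \ref{flat} therefore gives $\limsup G_N/T_N=1$.

Conversely, suppose $G_N/T_N\to1$ along a sequence, and take $\omega$ from Lemma \ref{walk}. For fixed $\lambda$, we have $\alpha(\lambda r)\to\E[\dist(\omega_{0,\lambda},\mathcal F)]$ along the subsequence. This tends to zero as $\lambda\to0$, so $\liminf\alpha=0$.

If $s$ is not an integer, Lemma \ref{walk} rules out any sequence of measures and sample sizes with $N\to\infty$ and $G_N/T_N\to1$. Sequences with bounded $N$ are ruled out by \eqref{order} and \eqref{shrink}. This proves \eqref{frac}.
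\end{proof}

\section{From tangent planes to flatness}
Lemma \ref{walk} still allows a limit to consist of several planes, or to have nonconstant density. To exclude these possibilities at a scale $\rho$, we use sample spacings $r$ much larger than $\rho$ and much smaller than $\rho$, respectively. Throughout this section, $m$ is fixed and $G_N/T_N\to1$ along all integers. A \emph{limit measure} is a limit in law of $m_{Y,\rho}$, with $Y\sim m$, along a sequence $\rho\to0$. By Lemma \ref{walk}, it has a tangent $V$ at $0$.

\begin{lemma}\label{sheet}
Every limit measure $\omega$ is almost surely carried by $V$.
\end{lemma}
\begin{proof}
It suffices to show that
\begin{align}\label{off}
\E[\eta^{-s}\omega(B(0,\eta)\setminus V)]\leq CL^{-2}+C_L\sqrt\eta\qquad(0<\eta\leq1\leq L),
\end{align}
where the ball is open and the constants do not depend on the limit measure. Indeed, $\omega_{0,R/\eta}$ is also a limit measure, so \eqref{off} bounds $\E[R^{-s}\omega(B(0,R)\setminus V)]$ for every $R$. We then let $\eta\to0$ and $L\to\infty$.

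Realize $\omega$ along scales $r=N^{-1/s}$ and use sample units. Let $\tilde Y$ be a second, conditionally independent draw from the cell that produced $Y$. Pass to a subsequence on which $(M(Y+\cdot),X-Y,\tilde Y-Y)$ converges in law to $(\omega,x,z)$. Lemma \ref{walk} applies to both $(X,Y)$ and $(X,\tilde Y)$. So $x$ and $x-z$ lie in the tangent of $\omega$ at $x$, which is $V$. Thus $x,z\in V$.

Define
\begin{align*}
q_N=\frac1{N\eta^s}\,\E\sum_{i\neq j}(\sigma_i\otimes\sigma_j)\{(y,y'):|y-y'|<\eta\}.
\end{align*}
In the decomposition $M\otimes M=\sum_{i,j}\sigma_i\otimes\sigma_j$, the diagonal terms have expectation $N$ times the law of $(Y,\tilde Y)$. Hence, for continuous $0\leq\varphi\leq1$ whose second argument is supported in $B(0,\eta)$,
\begin{align*}
\E\int\varphi(\omega,v)\,d\omega(v)\leq\E[\varphi(\omega,z)]+\eta^s\limsup q_N.
\end{align*}
This extends to Borel $\varphi$ by approximation. Since $z\in V$, the left side of \eqref{off} is at most $\limsup q_N$.

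By Chebyshev's inequality, the pairs with $|y-X_i|>L$ or $|y'-X_j|>L$ contribute at most $CL^{-2}$ to $q_N$. For the other pairs, $|X_i-X_j|\leq3L$. Write $\sum^*$ for the sum over such $i\neq j$; its expected number of terms is at most $CNL^s$. By monotonicity, a hyperplane orthogonal to $X_j-X_i$ separates $\supp\sigma_i$ from $\supp\sigma_j$. So $y$ lies in a slab $H_{ij}$ of width $\eta$ along this hyperplane. With $p_{ij}=\sigma_i(H_{ij}\cap\bar B(X_i,L))$, Cauchy--Schwarz gives
\begin{align}\label{q}
q_N\leq CL^{-2}+\frac CN\E\sum\nolimits^*p_{ij}\leq CL^{-2}+CL^{s/2}\Big(\frac1N\E\sum\nolimits^*p_{ij}^2\Big)^{1/2}.
\end{align}

Define a measure $\Lambda_N$ on quadruples $(\omega,x,z,x')$ by
\begin{align*}
\Lambda_N(\varphi)=\frac1N\E\sum_{i\neq j}\iint\varphi(M(y+\cdot),X_i-y,\tilde y-y,X_j-y)\,d\sigma_i(y)\,d\sigma_i(\tilde y).
\end{align*}
Then $\frac1N\E\sum^*p_{ij}^2\leq\Lambda_N(E)$, where $E$ is the compact set given by
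\begin{align*}
|x|,|z|,|x'|\leq4L,\qquad|\langle z,x'-x\rangle|\leq3L\eta.
\end{align*}
Since $\sigma_i\leq M$ and $X_i,X_j$ are independent, the $\Lambda_N$ are locally bounded, and any vague limit $\Lambda$ is at most $\mathbb P(d\omega)\,\omega(dx)\,\omega(dz)\,\omega(dx')$.

The number of samples in a fixed ball around $Y$ has bounded second moment. By Cauchy--Schwarz, the restriction of $\Lambda$ to bounded $x'$ has a marginal that is absolutely continuous with respect to the law of $(\omega,x,z)$. Thus $\Lambda$ is carried by $\{x,z\in V\}$.

Finally, $\omega|_V\leq C\Hs|_V$. For fixed $z$ and $x'$, membership in $E$ confines $x$ to a slab of $V$ of width $6L\eta/|z|$. Since $1/|z|$ is locally integrable on $V$, we obtain $\Lambda(E)\leq C_L\eta$. Substituting in \eqref{q} proves \eqref{off}.
\end{proof}

For the density, we deform $m$ by a gradient field and compute the change of cost in two ways. We return to the original units, and $\langle\cdot,\cdot\rangle$ also denotes the trace product of matrices.

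\begin{lemma}\label{deform}
Suppose that, along a sequence of sample sizes and scales $\rho$,
\begin{align*}
\alpha(r)\to0,\qquad r/\rho\to0,\qquad\rho\|b\|=o(r^2).
\end{align*}
Let $\phi=\phi_N$ have uniformly bounded derivatives of orders one to three. Then
\begin{align*}
J_N:=\int\langle\Theta(m_{y,r}),\nabla^2\phi(y/\rho)\rangle\,dm(y)\longrightarrow0.
\end{align*}
\end{lemma}
\begin{proof}
Put $\Phi(y)=\rho^2\phi(y/\rho)$ and $\xi=X-Y$. Taylor's formula gives
\begin{align*}
\langle\nabla\Phi(X)-\nabla\Phi(Y),\xi\rangle=2\big(\Phi(X)-\Phi(Y)-\langle\nabla\Phi(Y),\xi\rangle\big)+O\big(|\xi|^2\min(1,|\xi|/\rho)\big).
\end{align*}
The right side has expectation $o(r^2)$. Indeed, $\E[\Phi(X)]=\E[\Phi(Y)]$, the linear term has mean $O(\rho\|b\|)$, and Lemma \ref{flat} makes $|\xi|^2/r^2$ uniformly integrable.

For small fixed $\epsilon$ of either sign, let $m'$ be the image of $m$ under $\Psi=\mathrm{id}+\epsilon\nabla\Phi$. Pushing the optimal plan forward gives
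\begin{align}\label{push}
T_N(m')\leq\E|\Psi(X)-\Psi(Y)|^2\leq T_N(m)+(O(\epsilon^2)+o(1))r^2.
\end{align}
The maps $\Psi$ are uniformly bi-Lipschitz, so the measures $m'$ are uniformly $s$-regular. Since $r/\rho\to0$, the blow-up $m'_{\Psi(y),r}$ is within $o(1)$ of the image of $m_{y,r}$ under $D\Psi(y)$. This linear map sends $\theta\Hs|_V$ to a flat measure whose density is $\theta$ divided by
\begin{align*}
1+\epsilon\langle P_V,\nabla^2\phi(y/\rho)\rangle+O(\epsilon^2).
\end{align*}
Lemma \ref{flat} therefore applies to both $m$ and $m'$, and it gives
\begin{align*}
T_N(m')=T_N(m)+\Big(\frac{2\kappa\epsilon}sJ_N+O(\epsilon^2)+o(1)\Big)r^2.
\end{align*}
Comparing with \eqref{push} for both signs of $\epsilon$ yields $\limsup|J_N|=O(|\epsilon|)$.
\end{proof}

\begin{proof}[proof of \eqref{lim}]
Sufficiency follows from Lemma \ref{flat}. For necessity, let $\omega$ be a limit measure along $\rho_j=n_j^{-1/s}$, with $n_j$ integers. We must show that $\omega$ is almost surely flat. By Lemma \ref{sheet}, $\omega=\theta\Hs|_V$ for a bounded function $\theta$.

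Fix $\varphi\in C_c^3(\R^d)$ and define the continuous functional
\begin{align*}
F_\lambda(\omega)=\int\langle\Theta(\omega_{z,\lambda}),\nabla^2\varphi(z)\rangle\,d\omega(z).
\end{align*}
By Lebesgue differentiation and dominated convergence, as $\lambda\to0$,
\begin{align*}
F_\lambda(\omega)\longrightarrow F(\omega):=\int_V\theta^{1-2/s}\Delta_V\varphi\,d\Hs,
\end{align*}
almost surely and in $L^1$.

Take $N=tn_j$ with $t$ an integer, so that $r=\lambda\rho_j$ with $\lambda=t^{-1/s}$. For fixed $t$ and $j\to\infty$, inequality \eqref{gain} gives $\rho_j\|b\|/r^2\to0$. We also have
\begin{align*}
\alpha(r)\to\E[\dist(\omega_{0,\lambda},\mathcal F)],\qquad\E|F_\lambda(m_{Y,\rho_j})|\to\E|F_\lambda(\omega)|.
\end{align*}
If $t=t_j\to\infty$ slowly enough, the hypotheses of Lemma \ref{deform} hold and $\E|F_\lambda(m_{Y,\rho_j})|\to\E|F(\omega)|$. Apply that lemma to
\begin{align*}
\phi(z)=\rho_j^{-s}\int\operatorname{sign}\big(F_\lambda(m_{y,\rho_j})\big)\,\varphi(z-y/\rho_j)\,dm(y).
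\end{align*}
Its derivatives are uniformly bounded by upper regularity, and Fubini's theorem gives $J_N=\E|F_\lambda(m_{Y,\rho_j})|$. Hence $F(\omega)=0$ almost surely.

Using a countable dense family of $\varphi$, we conclude that $\theta^{1-2/s}$ is almost surely weakly harmonic on $V$. It is bounded, so Liouville's theorem makes it constant. Thus $\omega$ is flat and $\alpha(\rho_j)\to0$. Every sequence of scales tending to zero has a subsequence with a limit measure, so $\alpha(\rho)\to0$.
\end{proof}

\begin{proof}[proof of Corollary \ref{cor}]
A rectifiable measure has a tangent at almost every point \cite[Chapter 16]{Mat}, so $\alpha(r)\to0$. This includes the case in which $K$ lies in an $s$-dimensional plane.

If $K$ is self-similar, every set $K\cap B(y,r)$ with $y\in K$ contains a similar copy of $K$ of diameter comparable to $r$. Suppose $\liminf\alpha=0$. By lower regularity, some of these copies lie within $o(r)$ of an $s$-dimensional plane. Rescaling shows that $K$ is arbitrarily close to such planes, and hence lies in one.
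\end{proof}

\section{A general bound for the Wasserstein-1 distance}
For $\W_1$, it is enough to construct two samples whose errors nearly cancel. We do so with the dyadic scheme of Koml\'os, Major and Tusn\'ady \cite{KMT}. We use Tusn\'ady's lemma \cite{BM}: the quantile coupling of $U\sim\mathrm{Bin}(n,1/2)$ with a standard normal $Z$ satisfies $|U-n/2-\sqrt nZ/2|\leq1+Z^2/8$.

\begin{proof}[proof of Theorem \ref{wone}]
Write $\W_1(\mu,\nu)=\|\mu-\nu\|_*$ for the dual Lipschitz norm. If $m_N'$ has the law of $m_N$, then
\begin{align*}
2(m_N-m)=(m_N-\nu)+(\nu-m_N')+(m_N+m_N'-2m).
\end{align*}
Under any coupling, therefore, $T_N^{(1)}-G_N^{(1)}\leq\frac12\E\|m_N+m_N'-2m\|_*$.

Let $J=\lfloor\log_2N\rfloor$, and choose a measure attaining $e_{2^j}$ for each $j\leq J$. By Birkhoff's theorem, their atoms can be labeled $x_v$, $v\in\{0,1\}^j$, so that
\begin{align*}
2^{-j}\sum_{|v|=j}d(x_v,x_{v^-})\leq e_{2^j}+e_{2^{j-1}},
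\end{align*}
where $v^-$ is the parent of $v$. An optimal plan at level $J$ gives $m=2^{-J}\sum_{|v|=J}m^v$, where the average of $\W_1(m^v,\delta_{x_v})$ is $e_{2^J}$.

Generate a sample by passing $N$ particles down this tree with fair binomial splits, and then drawing from $m^v$ at each leaf. Generate two samples in this way, driving their splits at $v$ by $Z_v$ and $-Z_v$, where the $Z_v$ are independent standard normals. Each is an i.i.d.\ sample from $m$.

Let $n_v,n_v'$ be the counts and $\Delta_v=n_v+n_v'-2N2^{-|v|}$. The binomial variance gives $\E|\sqrt{n_v}-\sqrt{n_v'}|\leq2$. By Tusn\'ady's lemma,
\begin{align*}
\E|\Delta_v-\Delta_{v^-}/2|\leq\tfrac94+1\leq\tfrac72.
\end{align*}
As $\Delta$ vanishes at the root, $\E|\Delta_v|\leq7$ for all $v$. Move all mass to the leaf points, and then move $\Delta_v/N$ along each edge. This gives
\begin{align*}
\E\|m_N+m_N'-2m\|_*\leq4e_{2^J}+\frac7N\sum_{j=1}^J2^j(e_{2^j}+e_{2^{j-1}})\leq\frac{29}N\sum_{j=0}^J2^je_{2^j},
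\end{align*}
which proves the theorem.
\end{proof}

For the uniform measure on the square, $e_{2^j}=O(2^{-j/2})$ and $T_N^{(1)}\asymp\sqrt{\log(N)/N}$ by \cite{AKT}. Hence $G_N^{(1)}/T_N^{(1)}=1-O(1/\sqrt{\log N})$.

For the product of two middle-third Cantor measures, $e_{2^j}=O(3^{-j/2})$, so the gain is $o(N^{-1/2})$. Testing against one coordinate gives $T_N^{(1)}\geq cN^{-1/2}$. The ratio again tends to $1$, so in low dimension the $\W_1$ problem does not require flatness.

\section{Conclusion}
For the quadratic cost and regular measures of dimension above four, the true law is asymptotically a best guess exactly when its blow-ups become flat. Lemma \ref{flat} also identifies the common cost for a rectifiable regular measure with density $\theta$: both $N^{2/s}T_N$ and $N^{2/s}G_N$ converge to $\kappa\int\theta^{-2/s}dm$.

Three matters remain open. The constant in \eqref{frac} comes from compactness and is not explicit. We have not treated $s\leq4$. We also do not know whether Theorem \ref{main} holds for $\W_1$ when $s>2$. For that cost, optimality centers the direction of the displacement instead of the displacement itself, so the walk of Section 4 need not be a martingale.

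\begin{thebibliography}{BDD+17}
\bibitem[AKT84]{AKT} M. Ajtai, J. Koml\'os and G. Tusn\'ady, \emph{On optimal matchings}, Combinatorica 4 (1984).
\bibitem[AST19]{AST} L. Ambrosio, F. Stra and D. Trevisan, \emph{A PDE approach to a 2-dimensional matching problem}, Probab. Theory Related Fields 173 (2019).
\bibitem[BB13]{BB} F. Barthe and C. Bordenave, \emph{Combinatorial optimization over two random point sets}, S\'eminaire de Probabilit\'es XLV, Springer, 2013.
\bibitem[BDD+17]{Bel} M. G. Bellemare et al., \emph{The Cramer distance as a solution to biased Wasserstein gradients}, arXiv:1705.10743.
\bibitem[BL21]{BL} S. G. Bobkov and M. Ledoux, \emph{A simple Fourier analytic proof of the AKT optimal matching theorem}, Ann. Appl. Probab. 31 (2021).
\bibitem[BM89]{BM} J. Bretagnolle and P. Massart, \emph{Hungarian constructions from the nonasymptotic viewpoint}, Ann. Probab. 17 (1989).
\bibitem[Boe25]{Boe} M. T. Boedihardjo, \emph{Optimality of empirical measures as quantizers}, arXiv:2508.02615.
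\bibitem[DSS13]{DSS} S. Dereich, M. Scheutzow and R. Schottstedt, \emph{Constructive quantization: approximation by empirical measures}, Ann. Inst. H. Poincar\'e Probab. Statist. 49 (2013).
\bibitem[Fen25]{Fen} S. Feng, \emph{Optimal matching problem on the Boolean cube}, arXiv:2503.16713.
\bibitem[GMS26]{GMS} A. Gonz\'alez-Sanz, G. Mordant and S. Sheng, \emph{Empirical optimal transport potentials: fast rates and a functional central limit theorem}, arXiv:2608.00649.
\bibitem[HH80]{HH} P. Hall and C. C. Heyde, \emph{Martingale limit theory and its application}, Academic Press, 1980.
\bibitem[HW26]{HW} M. Huesmann and A. Wachtel, \emph{Asymptotic transportation cost of the optimal matching subject to different boundary conditions}, arXiv:2611.17066.
\bibitem[KMT75]{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, \emph{An approximation of partial sums of independent RV's, and the sample DF. I}, Z. Wahrsch. Verw. Gebiete 32 (1975).
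\bibitem[Law82]{Law} G. F. Lawler, \emph{Weak convergence of a random walk in a random environment}, Comm. Math. Phys. 87 (1982).
\bibitem[Llo82]{Llo} S. P. Lloyd, \emph{Least squares quantization in PCM}, IEEE Trans. Inform. Theory 28 (1982).
\bibitem[Mar64]{Mar} J. M. Marstrand, \emph{The $(\varphi,s)$ regular subsets of $n$-space}, Trans. Amer. Math. Soc. 113 (1964).
\bibitem[Mat95]{Mat} P. Mattila, \emph{Geometry of sets and measures in Euclidean spaces}, Cambridge University Press, 1995.
\bibitem[MP95]{MP} P. Mattila and D. Preiss, \emph{Rectifiable measures in $\R^n$ and existence of principal values for singular integrals}, J. London Math. Soc. 52 (1995).
\bibitem[Pre87]{Pre} D. Preiss, \emph{Geometry of measures in $\R^n$: distribution, rectifiability, and densities}, Ann. of Math. 125 (1987).
\bibitem[TGG13]{TGG} T. L. Thorarinsdottir, T. Gneiting and N. Gissibl, \emph{Using proper divergence functions to evaluate climate models}, SIAM/ASA J. Uncertain. Quantif. 1 (2013).
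\bibitem[Tol09]{Tol} X. Tolsa, \emph{Uniform rectifiability, Calder\'on--Zygmund operators with odd kernel, and quasiorthogonality}, Proc. London Math. Soc. 98 (2009).
\bibitem[Vil09]{Vil} C. Villani, \emph{Optimal transport: old and new}, Springer, 2009.
\bibitem[WB19]{WB} J. Weed and F. Bach, \emph{Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance}, Bernoulli 25 (2019).
\bibitem[ZP19]{ZP} Y. Zemel and V. M. Panaretos, \emph{Fr\'echet means and Procrustes analysis in Wasserstein space}, Bernoulli 25 (2019).
\end{thebibliography}
\end{document}
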